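\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\dvc}{d_{\mathrm{vc}}}

\title{On Shattering with LAD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers in the logical analysis of data, LAD, are Boolean functions
written in disjunctive normal form (DNF). Jothishwaran, Srivastava, Singla
and Gangopadhyay explain their resistance to overfitting by a theorem: for
$t\le n/3$, the DNFs with $t$ cubic terms in $n$ variables have
Vapnik--Chervonenkis dimension $\Theta(t\log_2 n)$. We give a short,
self-contained proof, with constants independent of both $t$ and $n$. The
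shattered set is a rectangular grid, and each term labels one row.
\end{abstract}

\section{Introduction}

Consider a list of observations, each described by $n$ yes-or-no features and
marked as true or false. One would like a short logical rule that reproduces
the marks and remains reliable on new observations. Hammer~\cite{ham86}
approached this problem through partially defined Boolean functions, and the
work of Crama et al.~\cite{cra88} turned the approach into the method now
called the \emph{Logical Analysis of Data} (LAD). Anthony~\cite{ant12} bounded
the generalization error of LAD classifiers in terms of their complexity.

Jothishwaran et al.~\cite{jssg23} studied the set $\cH_n^{(t)}$ of DNFs with
$t$ cubic terms. Their main result \cite[Theorem~4.2]{jssg23} states that its
Vapnik--Chervonenkis (VC) dimension is $\Theta(t\log_2 n)$ for $t\le n/3$. The
upper bound is a count of formulas. For the lower bound they treat $t=1$ and
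then appeal to the existence of $t$ disjoint triples of variables. This last
step is incomplete, as we explain in Section~\ref{sec:main}.

The closest earlier work with a complete argument is that of
Littlestone~\cite{lit88}. He showed that monotone $t$-term DNFs with at most
$\ell$ variables per term have VC dimension at least
\begin{equation}\label{eq:littlestone}
\ell t\,\lfloor\log_2(n/m)\rfloor
\qquad\text{whenever }\ \ell\le m\le n\ \text{ and }\ t\le\binom{m}{\ell}.
\end{equation}
For $\ell=3$ and $m$ of order $t^{1/3}$, this has the required order of
magnitude. Pellegrina and Vandin~\cite{pv24} recently used such a bound in
their study of rule lists.

In this note we prove the theorem of~\cite{jssg23} over its whole range,
without using \eqref{eq:littlestone} or treating $t=1$ first. Each term gets
one private variable, and all other variables are shared. The ingredients are
familiar. Shattering $d$ points with one variable for each of their $2^d$
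subsets is standard, and occurs in both \cite{lit88} and \cite{jssg23}. Padding
a term with a variable equal to $1$ on the sample is also done in
\cite{jssg23}. Selecting one part of a sample and reusing the remaining
variables on every part is the idea of a multiplexer;
Y{\i}ld{\i}z~\cite{yil15} uses it for decision trees. Our contribution is the
observation that these ingredients alone give the full theorem in a few lines.

\section{Partially defined Boolean functions and cubic DNFs}

Write $\cB=\{0,1\}$ and $[n]=\{1,\ldots,n\}$. Labelled data with $n$ binary
features are recorded as follows.

\begin{definition}
A partially defined Boolean function, or pdBf, is a pair $(T,F)$ of disjoint
subsets of $\cB^n$. A function $h\colon\cB^n\to\cB$ extends $(T,F)$ if $h=1$
on $T$ and $h=0$ on $F$.
\end{definition}

LAD looks for extensions that have short formulas. We write conjunction as a
product and disjunction as $\vee$. A \emph{literal} is a variable $x_i$ or its
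negation $\bar x_i=1-x_i$.

\begin{definition}
A cubic term, or cubic monomial, is a product of three literals on three
distinct variables. The hypothesis set $\cH_n^{(t)}$ consists of the functions
on $\cB^n$ that are disjunctions of $t$ distinct cubic terms. We put
$\cH_n=\cH_n^{(1)}$.
\end{definition}

\section{The PAC learning model}

In Valiant's Probably Approximately Correct (PAC) model~\cite{val84}, $N$
training points are drawn independently from a distribution $\mu$ on $\cB^n$
and labelled by an unknown target $f$. The learner selects a function from a
hypothesis set $\cH$ fixed in advance. The textbook of Abu-Mostafa et
al.~\cite{aml12} provides background.

\begin{definition}
The in-sample error $E_{\rm in}(h)$ is the proportion of training points that
$h$ mislabels. The out-of-sample error is
$E_{\rm out}(h)=\Pr_{\xx\sim\mu}[h(\xx)\ne f(\xx)]$.
\end{definition}

The sample size needed to make these errors close, for all hypotheses and all
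distributions, is governed by the following quantity.

\begin{definition}
The set $\cH$ shatters $\cS\subseteq\cB^n$ if, for every $T\subseteq\cS$, some
member of $\cH$ extends the pdBf $(T,\cS\setminus T)$. The VC dimension
$\dvc(\cH)$ is the greatest size of a set shattered by $\cH$.
\end{definition}

\section{The VC dimension of cubic LAD models}\label{sec:main}

The following statement contains Theorem~4.2 of~\cite{jssg23}. Its case $t=1$
contains Theorem~4.1 of that paper.

\begin{theorem}\label{thm:main}
For all positive integers $n$ and $t$ with $t\le n/3$,
\begin{equation}\label{eq:main}
t\,\lfloor\log_2(n/2)\rfloor\;\le\;\dvc(\cH_n^{(t)})\;\le\;3t\log_2(2n).
\end{equation}
In particular, $\dvc(\cH_n^{(t)})=\Theta(t\log_2 n)$, uniformly in $t$.
\end{theorem}

\begin{proof}
A member of $\cH_n^{(t)}$ is specified by a list of $3t$ literals, so
$|\cH_n^{(t)}|\le(2n)^{3t}$. Shattering $N$ points takes at least $2^N$
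functions, and the upper bound follows.

Put $d=\lfloor\log_2(n/2)\rfloor$. Since $t+2^d\le n/3+n/2<n$, we can choose
distinct variables
\[
u_k\quad(k\in[t]),\qquad v_A\quad(A\subseteq[d]),\qquad w.
\]
For each cell $(i,j)$ of the grid $[t]\times[d]$, let $\bb^{(i,j)}\in\cB^n$ be
the point at which
\[
u_k=1\iff k=i,\qquad v_A=1\iff j\in A,\qquad w=1,
\]
and any remaining variables are $0$. Given $T\subseteq[t]\times[d]$, let
$T_k=\{j:(k,j)\in T\}$ be its $k$th row, and set
\begin{equation}\label{eq:dnf}
h_T=\bigvee_{k=1}^{t}u_k\,v_{T_k}\,w .
\end{equation}
These $t$ terms are cubic and distinct, so $h_T\in\cH_n^{(t)}$. At
$\bb^{(i,j)}$ every term with $k\ne i$ vanishes. Hence
\[
h_T(\bb^{(i,j)})=1\iff j\in T_i\iff(i,j)\in T .
\]
As $T$ is arbitrary, the $td$ points $\bb^{(i,j)}$ are distinct and form a
shattered set.
\end{proof}

No small values need to be excluded from the order estimate. If $n\ge4$, then
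$d\ge1$ and $\log_2n<d+2\le3d$. If $n=3$, then $t=1$, and the monomials
$x_1x_2x_3$ and $x_1x_2\bar x_3$ shatter $\{(1,1,1)\}$. Also
$3\le2\log_2 n$ for $n\ge3$. Thus, for every $1\le t\le n/3$,
\[
\tfrac13\,t\log_2n\;\le\;\dvc(\cH_n^{(t)})\;\le\;5\,t\log_2n .
\]

Sharing the variables $v_A$ supplies the step missing from~\cite{jssg23}.
Suppose instead that the $t$ terms are confined to fixed disjoint blocks of
$n_1,\ldots,n_t$ variables. By the inequality of arithmetic and geometric
means, there are at most $\prod_k(2n_k)^3\le(2n/t)^{3t}$ such formulas. They
shatter at most $3t\log_2(2n/t)$ points, which is only $O(t)$ when $t=n/3$. So
disjoint copies of the one-term construction cannot prove the theorem over its
stated range.

Littlestone's construction for \eqref{eq:littlestone} also shares variables,
but in a more elaborate way. In outline, for $\ell=3$, it divides the variables
into $m$ groups and gives each term its own triple of groups. The sample has
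$3t$ blocks of points. On each block, one group runs through all subsets of the
block, two groups are set to $1$, and the others are set to $0$. One checks
that terms with different triples do not interfere, and that the three
literals of a term label their blocks independently. One then chooses $m$ so
that there are enough triples and the groups remain large. In
\eqref{eq:dnf} there is a single table of subsets, with no family of triples
and no parameter $m$ to balance, and only one literal per term depends on the
labels. Littlestone's extra work gives a better leading constant and a wider
range of parameters, but the estimate $\Theta(t\log_2 n)$ for $t\le n/3$ needs
neither.

The consequence for overfitting comes from the count in the first line of the
proof. For a fixed $h$, Hoeffding's inequality~\cite{hoe63} states that
$\Pr[E_{\rm out}(h)-E_{\rm in}(h)>\varepsilon]\le e^{-2N\varepsilon^2}$ for
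every $\varepsilon>0$. Let $0<\delta<1$. By the usual union bound, with
probability at least $1-\delta$, every $g\in\cH_n^{(t)}$ satisfies
\[
E_{\rm out}(g)\le E_{\rm in}(g)
+\sqrt{\frac{3t\ln(2n)+\ln(1/\delta)}{2N}} .
\]
This includes any $g$ that a LAD algorithm selects from $\cH_n^{(t)}$ by
optimizing over the training set.

\section{Examples with ten features}

The experiments in~\cite{jssg23} use $n=10$. For this value and $t=3$, our
construction has $d=2$ and gives the six points in Table~\ref{tab:grid}. For
instance, the formula
$u_1v_{\{2\}}w\vee u_2v_{\emptyset}w\vee u_3v_{\{1,2\}}w$ is true at
$\bb^{(1,2)}$, $\bb^{(3,1)}$ and $\bb^{(3,2)}$, and false at the other three
points.

\begin{table}[htb]
\centering
\caption{Six points shattered by $\cH_{10}^{(3)}$. The two unused variables
are $0$.}
\label{tab:grid}
\medskip
\begin{tabular}{|c||ccc|cccc|c|}
\hline
$(i,j)$ & $u_1$ & $u_2$ & $u_3$ & $v_\emptyset$ & $v_{\{1\}}$ & $v_{\{2\}}$
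 & $v_{\{1,2\}}$ & $w$\\
\hline
$(1,1)$ & 1&0&0 & 0&1&0&1 & 1\\
$(1,2)$ & 1&0&0 & 0&0&1&1 & 1\\
\hline
$(2,1)$ & 0&1&0 & 0&1&0&1 & 1\\
$(2,2)$ & 0&1&0 & 0&0&1&1 & 1\\
\hline
$(3,1)$ & 0&0&1 & 0&1&0&1 & 1\\
$(3,2)$ & 0&0&1 & 0&0&1&1 & 1\\
\hline
\end{tabular}
\end{table}

Our second example is independent of Theorem~\ref{thm:main}. Jothishwaran et
al.~\cite{jssg23} conjectured that
$\dvc(\cH_n)=\lfloor\log_2(n-2)+1\rfloor$, which is $4$ for $n=10$.
Littlestone's device of letting each literal label its own block shows that
this fails. Split $[5]$ into $P_1=\{1,2\}$, $P_2=\{3,4\}$ and $P_3=\{5\}$. Take
a variable $z_{k,A}$ for each $k\in[3]$ and $A\subseteq P_k$, making
$4+4+2=10$ variables. For $j\in[5]$, define the $j$th point by setting
$z_{k,A}=0$ exactly when $j\in A$. For any $F\subseteq[5]$, the cubic monomial
\[
z_{1,F\cap P_1}\,z_{2,F\cap P_2}\,z_{3,F\cap P_3}
\]
vanishes at the $j$th point exactly when $j\in F$. Therefore
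$\dvc(\cH_{10})\ge5$.

\section{Conclusion}

The estimate $\dvc(\cH_n^{(t)})=\Theta(t\log_2n)$ for $1\le t\le n/3$ follows
from a count of formulas and the single expression~\eqref{eq:dnf}. In each of
its terms, one literal selects a row of the grid, a second selects the true
points of that row, and the third makes the term cubic. No negations occur, so
the same bounds hold for monotone cubic DNFs.

\end{document}
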